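# Pointwise Proofs of Lower Bounds for Latent-Kernel Flow Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoising step that mixes $M$ factorized components can correlate the $L$ tokens it generates, but only to a limited extent. Ahmed et al. (2026) proved that its Kullback–Leibler (KL) error is at least the total correlation left unexplained by the latent, and hence at least $\mathrm{TC}(P)-(L-1)\log M$ for a target $P$. Their proof lifts target and model to joint laws, applies the KL chain rule twice, and projects each conditional slice onto the product distributions. We show that *these steps can all be dropped*. The mixture is pointwise at most $M^{L-1}$ times one product distribution, which gives the second bound without a latent variable. The first bound follows from the logarithm of Bayes' rule. The only tool is that cross-entropy is at least entropy. We also give a shorter proof of their parity separation, improving $(1-3\varepsilon)2^{d-1}$ to $(1-2\varepsilon)2^{d-1}$, which is optimal to within $d$ components.

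## 1 Introduction

Masked diffusion models usually draw the tokens of one step independently. Latent-Kernel Discrete Flow Maps (LKF), due to Ahmed et al. (2026), relax this by drawing them from a mixture of products,

$$
Q(x)=\sum_{k=1}^{M}w_kQ_k(x),\qquad Q_k(x)=\prod_{i=1}^{L}Q_k^i(x^i). \tag{1}
$$

The main theorem of that paper, its Theorem 1, limits how well Eq. (1) can fit a correlated target. It consists of a **posterior bound**, stated through the information that the component index carries about the tokens, and a **cardinality bound**, which depends on the mixture only through $M$. The original proof obtains both by decomposing a divergence between two joint laws of the sequence and the index.

We ask whether the bounds can be read directly from the value $Q(x)$. They can, because each is a lower bound on the log-loss $\mathbb E[-\log Q(X)]$. Once $Q(x)$ is bounded by, or rewritten with, single-token factors, this loss splits over the positions.

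This note makes three contributions.

1. We prove the cardinality bound from one pointwise inequality, with no posterior and no mutual information.
2. We derive the posterior bound in two lines and trace it to a known variational inequality. This recovers the whole theorem under its original hypotheses.
3. We shorten the proof of the parity separation and determine its optimal constant.

## 2 Related work

**Correlation in mixtures of products.** The proof of Ahmed et al. (2026) is the only explicit proof of their theorem that we know. They and Hayakawa (2026) also show that $\mathrm{TC}(Q)\le(L-1)\mathrm H(w)$, which concerns the mixture itself rather than its distance from a target. Our pointwise inequality starts from a standard fact in universal prediction: each of $M$ distributions is at most $M$ times their average (Cesa-Bianchi and Lugosi 2006, Chapter 9). We apply it separately at every position but one.

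**Explained correlation and variational bounds.** The quantity $\sum_i\mathrm I(K;X^i)-\mathrm I(K;X)$ in the posterior bound is the explained correlation of Ver Steeg and Galstyan (2015). Gao et al. (2018), using an inequality of Barber and Agakov (2003), show that it is at least the evidence lower bound plus the sum of the token entropies. The evidence lower bound is exact at the model's posterior, as in the EM algorithm (Neal and Hinton 1998). Hence, the posterior bound is implicit in their work. Our derivation is that argument carried out directly at the posterior, and it assumes none of these results.

**Parity.** Montúfar (2013) shows that $2^{d-1}$ products are necessary and sufficient to represent every distribution on $d$ bits exactly. For approximating parity, Ahmed et al. (2026) compare the parity bias of each component with the mass of its mode. We keep that idea and also use the sign of the bias. Our matching constructions are mixtures on disjoint subcubes, a family studied by Montúfar, Rauh, and Ay (2013).

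## 3 Preliminaries and background

**Setup.** The vocabulary $\mathcal V$ has finite size $V$, the target $P$ is a distribution on $\mathcal V^L$, and $X=(X^1,\dots,X^L)$ has law $P$. Logarithms are natural. We write $\mathrm H$ for entropy, $\mathrm I$ for mutual information, and $\mathrm{TV}(P,Q)=\max_A|P(A)-Q(A)|$.

**Total correlation.** By definition, $\mathrm{TC}(P)=\sum_i\mathrm H(X^i)-\mathrm H(X)$ and $\mathrm{KL}(P\|Q)=\mathbb E[-\log Q(X)]-\mathrm H(X)$. The joint entropy cancels in their difference:

$$
\mathrm{KL}(P\|Q)-\mathrm{TC}(P)=\mathbb E[-\log Q(X)]-\sum_{i=1}^L\mathrm H(X^i). \tag{2}
$$

**Gibbs' inequality.** For finite random variables $A,B$, with $B$ possibly constant, and any conditional distribution $q$,

$$
\mathbb E[-\log q(A\mid B)]\ge\mathrm H(A\mid B). \tag{3}
$$

Indeed, if $p$ is the true conditional law, then $\mathbb E\log(q/p)\le\mathbb E[q/p]-1\le0$.

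## 4 Method

The sum over $k$ in Eq. (1) is all that prevents $\log Q$ from splitting over positions. We remove it in one of two ways and then apply Eq. (3) to each factor.

**Averaging the components.** Replacing $Q_k^i$ by its average over $k$ costs at most a factor $M$ and makes position $i$ independent of $k$. After $L-1$ replacements, only one position still depends on $k$. A mixture of distributions on one position is again a distribution on that position, so the last one costs nothing. This accounts for the constant $(L-1)\log M$.

**Dividing by the posterior.** Bayes' rule expresses the whole sum as any one of its nonzero terms divided by that term's posterior probability. The term is already a product, and the denominator contributes exactly a conditional entropy.

## 5 Theoretical analysis

We first state the main theorem of Ahmed et al. (2026), including the comparison between the two bounds that appears in their appendix. They verify tightness for $M=V$, where both sides vanish, and we verify it for every divisor of $V$.

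> **Theorem 1 (Mixture approximation lower bound).** Suppose that $Q$ has the form of Eq. (1) and is positive wherever $P$ is. Let $(X,K)$ have law $\widetilde P(x,k)=P(x)\gamma_Q(k\mid x)$, where $\gamma_Q(k\mid x)=w_kQ_k(x)/Q(x)$. Then
> $$
> \mathrm{KL}(P\|Q)\ge\mathrm{TC}(P)-\Big[\sum_{i=1}^L\mathrm I(K;X^i)-\mathrm I(K;X)\Big], \tag{4}
> $$
> $$
> \mathrm{KL}(P\|Q)\ge\big[\mathrm{TC}(P)-(L-1)\log M\big]_+. \tag{5}
> $$
> The right side of Eq. (4) is at least that of Eq. (5). If $P$ is the hidden-agreement law, uniform on the $V$ constant strings, and $M$ divides $V$, then some $Q$ attains both bounds. *See Appendix A.1.*

The companion result counts the components needed for parity. The original statement is $M\ge(1-3\varepsilon)2^{d-1}$ for $\varepsilon<\frac13$, which the following implies.

> **Theorem 2 (Sharp parity separation).** Write $P_d$ for the uniform law on the strings in $\{0,1\}^d$ with an even number of ones, and let $0\le\varepsilon<\frac12$. Every mixture $Q$ of at most $M$ products with $\mathrm{TV}(P_d,Q)\le\varepsilon$ satisfies
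> $$
> M\ge(1-2\varepsilon)\,2^{d-1}. \tag{6}
> $$
> Some mixture of fewer than $(1-2\varepsilon)2^{d-1}+d$ products achieves this accuracy. *See Appendix A.2.*

**Limitations.** The averaging argument proves Eq. (5) but not Eq. (4), whose statement involves the posterior. Our proof of Eq. (4) removes the decompositions of the original proof, but its underlying idea is the known one credited in Section 2.

## 6 Conclusion

The LKF approximation bound follows from two pointwise facts about a mixture and Gibbs' inequality. Its constant $(L-1)\log M$ is the price of averaging the components at all positions but one. An equally short argument determines the number of components needed for parity to within $d$.

## A Proofs

### A.1 Proof of Theorem 1 (mixture approximation lower bound)

> **Theorem 1.** The posterior bound (4) and the cardinality bound (5) hold, the first is at least as strong as the second, and hidden agreement attains both when $M$ divides $V$.

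*Proof.* **Cardinality bound.** Define the token distributions $R^1=\sum_kw_kQ_k^1$ and $R^i=\frac1M\sum_kQ_k^i$ for $i\ge2$. Since $Q_k^i\le MR^i$ for $i\ge2$,

$$
Q(x)=\sum_kw_kQ_k^1(x^1)\prod_{i\ge2}Q_k^i(x^i)\le M^{L-1}\prod_{i=1}^LR^i(x^i). \tag{7}
$$

By Eq. (3), this gives $\mathbb E[-\log Q(X)]\ge\sum_i\mathrm H(X^i)-(L-1)\log M$. Together with Eq. (2) and $\mathrm{KL}\ge0$, this is Eq. (5).

**Posterior bound.** Almost surely $\gamma_Q(K\mid X)>0$, and its definition reads

$$
Q(X)=\frac{w_K}{\gamma_Q(K\mid X)}\prod_{i=1}^LQ_K^i(X^i). \tag{8}
$$

Take $\mathbb E[-\log(\cdot)]$. The denominator contributes exactly $-\mathrm H(K\mid X)$, because $\gamma_Q$ is the law of $K$ given $X$. Applying Eq. (3) to the other factors gives

$$
\mathbb E[-\log Q(X)]\ge\mathrm H(K)-\mathrm H(K\mid X)+\sum_{i=1}^L\mathrm H(X^i\mid K).
$$

Subtracting $\sum_i\mathrm H(X^i)$ turns the right side into $\mathrm I(K;X)-\sum_i\mathrm I(K;X^i)$. By Eq. (2), this is Eq. (4).

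**Comparison of the bounds.** The bracket in Eq. (4) is at most $(L-1)\log M$, since $\mathrm I(K;X^1)\le\mathrm I(K;X)$ and $\mathrm I(K;X^i)\le\mathrm H(K)\le\log M$. The right side of Eq. (4) equals $\sum_i\mathrm H(X^i\mid K)-\mathrm H(X\mid K)$, which is nonnegative. These three facts follow from Eq. (3) with $q$ equal to $\widetilde P(k\mid x^1)$, $1/M$, and $\prod_i\widetilde P(x^i\mid k)$, respectively.

**Tightness.** Hidden agreement has $\mathrm{TC}(P)=(L-1)\log V$. Split $\mathcal V$ into $M$ blocks $B_k$ of size $b=V/M$, let $Q_k$ be uniform on $B_k^L$, and set $w_k=1/M$. A constant string has mass $1/(Mb)$ under $P$ and $1/(Mb^L)$ under $Q$. Thus $\mathrm{KL}(P\|Q)=(L-1)\log b$, which is equality in Eq. (5), and therefore in Eq. (4). ∎

### A.2 Proof of Theorem 2 (sharp parity separation)

> **Theorem 2.** Approximating $P_d$ to total variation $\varepsilon<\frac12$ needs at least $(1-2\varepsilon)2^{d-1}$ products, and fewer than $d$ additional products suffice.

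*Proof.* Let $E$ and $O$ be the sets of even and odd strings, and put $N=2^{d-1}$. Let $m_k$ be a most likely string under $Q_k$. Expanding the product shows that

$$
Q_k(E)-Q_k(O)=\prod_{i=1}^d\big(Q_k^i(0)-Q_k^i(1)\big).
$$

The $i$-th factor is $(-1)^{m_k^i}$ times a number in $[0,Q_k^i(m_k^i)]$. The product is therefore at most $Q_k(m_k)$ if $m_k$ is even, and at most $0$ if $m_k$ is odd. In both cases, $Q_k(E\setminus\{m_k\})\le Q_k(O)$. Hence $A=E\setminus\{m_1,\dots,m_M\}$ satisfies $Q(A)\le Q(O)$. Since $P_d(O)=0$,

$$
1-\frac MN\le P_d(A)\le Q(A)+\varepsilon\le Q(O)+\varepsilon\le2\varepsilon,
$$

which is Eq. (6).

For the converse, let $n=\lfloor2\varepsilon N\rfloor<N$, and let $T$ consist of the first $n$ strings of $\{0,1\}^{d-1}$ in lexicographic order. Define $Q$ by drawing the first $d-1$ bits uniformly. If they lie in $T$, draw the last bit uniformly, and otherwise choose it to make the parity even. Then $\mathrm{TV}(P_d,Q)=n/(2N)\le\varepsilon$.

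The set $T$ is a disjoint union of at most $d-1$ subcubes $C$, one for each nonzero binary digit of $n$. Thus $Q$ mixes the uniform laws on the sets $C\times\{0,1\}$ with $N-n$ point masses. All of these are products, and their number is at most $N-n+d-1<(1-2\varepsilon)N+d$. ∎

### A.3 Comparison to prior proofs

| Claim | Ahmed et al. (2026) | This note |
|---|---|---|
| Posterior bound | Two lifted joint laws, two KL chain rules, a product projection of each conditional slice, and an identity for the slices' average total correlation | Logarithm of Eq. (8), then Gibbs' inequality |
| Cardinality bound | All of the above, then data processing and an entropy bound | Logarithm of Eq. (7), then Gibbs' inequality |
| Parity | Separate estimates of the average bias and of the mass on the modes, giving $1-3\varepsilon$ | One comparison, $Q(A)\le Q(O)$, giving $1-2\varepsilon$ |

We retain the original data-processing step only to compare the two bounds of Theorem 1, and neither bound depends on it. A proof of the cardinality bound assembled from Gao et al. (2018) would need that step, two variational bounds on mutual information, and exactness of the evidence lower bound at the posterior. Eq. (7) replaces all of them.
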